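\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\ph}{\varphi}
\newcommand{\ts}{\tilde\sigma}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Hermitian, Chebyshev and elliptic kernels:\\ existence conditions for non-degenerate\\ analytic biorthogonal ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
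\maketitle

\begin{abstract}
\noindent We ask which real-analytic projection kernels of finite rank $N$, not assumed self-adjoint, define a determinantal process. The pair correlation is assumed non-degenerate. On a connected manifold of dimension at least two, the process exists if and only if the kernel is conjugate to an orthogonal projection. On an interval, and for $N\geq10$, there are exactly two further possibilities: a pair of weak Chebyshev systems, or an explicit family built on two Weierstrass $\sigma$-functions. The proofs rest on the geometry of the set where a determinant changes sign.
\end{abstract}

\noindent{\bf Keywords:} determinantal process, biorthogonal ensemble, non-self-adjoint kernel, Chebyshev system, elliptic function, web.

\medskip
\noindent{\bf AMS 2020 subject classifications:} 60G55, 53A60, 33E05.

\section{Introduction}

The self-adjoint kernels that define a determinantal process are known. By the theorem of Macchi \cite{Mac} and Soshnikov \cite{Sos}, a locally trace class self-adjoint kernel does so exactly when its spectrum lies in $[0,1]$. Lytvynov \cite{Lyt} found the corresponding criterion for $J$-Hermitian kernels.

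Without a symmetry assumption, Maunoury \cite{Mau} characterized existence by the non-negativity of all principal minors of the local resolvent kernels. He also showed that the $\alpha$-determinantal processes of Shirai and Takahashi \cite{ST} with $\alpha<0$ reduce to determinantal ones. For finite spaces, see also Poinas \cite{Poi}. These conditions are exact, but they do not describe the kernels that satisfy them.

The basic case is that of a fixed number $N$ of points. A biorthogonal ensemble, in the sense of Borodin \cite{Bor}, has a density proportional to
\begin{equation}\label{product}
\det\big(\ph_j(x_i)\big)_{1\le i,j\le N}\ \det\big(\psi_j(x_i)\big)_{1\le i,j\le N},
\end{equation}
and the question is when this product is non-negative. Two reasons are in common use. The two determinants may be complex conjugates, which is the self-adjoint case. Or the space is a line and each determinant keeps its sign for $x_1<\dots<x_N$, as for non-colliding paths or the AT systems of multiple orthogonality \cite{Kui}.

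These are not the only reasons. On $\R$ with a Gaussian reference measure, take the two families
\[
1,\ x,\ \dots,\ x^{N-2},\ x^N\qquad\text{and}\qquad e^{(2k-N)x}\ \ (1\le k\le N-1),\quad e^{Nx}+(-1)^Ne^{-Nx}.
\]
Then \eqref{product} is proportional to
\begin{equation}\label{example}
\Big(\sum_i x_i\Big)\sinh\Big(\sum_i x_i\Big)\prod_{i<j}(x_i-x_j)\sinh(x_i-x_j).
\end{equation}
Both determinants change sign on ordered configurations, but they do so together.

We prove that, for analytic kernels with a non-degenerate pair correlation, little else can happen. In dimension at least two, only the self-adjoint case occurs (Theorem~\ref{thm-high}). On an interval, with $N\ge10$, the only addition to the two usual cases is an elliptic family that contains \eqref{example} (Theorem~\ref{thm-line}).

The closest earlier results that we know of come from geometry. Goaoc, Hubard, de Joannis de Verclos, Sereni and Volec \cite[Theorem 4]{GHJSV} proved that a compactly supported planar measure, which charges no line and whose support has interior points, is determined among such measures, up to a projective map, by the orientations of its samples. This is a measure-theoretic counterpart of the real case $N=3$ of Theorem~\ref{thm-high}. On an interval, our question becomes that of the uniqueness of the linearization of a web \cite{PP}. The classical non-uniqueness for the webs of plane cubics lies behind the elliptic family. Gronwall's conjecture asserts that there is no other non-uniqueness for planar $3$-webs; see \cite{Aga,Wan}. We do not use this conjecture, and prove directly a statement about five points near a flex. Products of two elliptic determinants with different moduli also appear in Katori \cite{Kat}, where they describe non-colliding Brownian bridges.

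Section~\ref{sec-prel} fixes the notation and Section~\ref{sec-main} states the results. Section~\ref{sec-real} reduces the problem to real kernels, and Section~\ref{sec-zero} studies the zeros of a determinant. Theorem~\ref{thm-high} is proved in Section~\ref{sec-high}. The local statement at a flex occupies Section~\ref{sec-flex}, and Theorem~\ref{thm-line} is deduced from it in Section~\ref{sec-line}.

\section{Preliminaries}\label{sec-prel}

Let $E$ be a connected real-analytic manifold. Let $\lambda$ be a Radon measure on $E$, equivalent to Lebesgue measure in each chart; its density need not be regular. Throughout, $K:E^2\to\C$ is a real-analytic kernel, and
\[
\rho_n(x_1,\dots,x_n)=\det\big(K(x_i,x_j)\big)_{1\le i,j\le n}.
\]
A determinantal process with kernel $K$ is a point process whose correlation functions with respect to $\lambda$ are the $\rho_n$. If it exists, then $\rho_n\ge0$ everywhere. We call it an \emph{$N$-point process} if it has almost surely exactly $N$ points.

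Two kernels $K,K'$ are \emph{conjugate} if $K'(x,y)=a(x)K(x,y)/a(y)$ for $x,y$ outside a null set, with $a$ measurable and non-vanishing. They then have the same correlation functions. We say that $K$ is of \emph{Hermitian type} if it is conjugate to $\sum_{j=1}^Nf_j(x)\overline{f_j(y)}$, for a finite orthonormal family $(f_j)$ in $L^2(E,\lambda)$.

The kernel has \emph{rank} $N$ if
\[
K(x,y)=\sum_{j=1}^N\ph_j(x)\psi_j(y),
\]
where $V=\Span(\ph_j)$ and $W=\Span(\psi_j)$ are $N$-dimensional spaces of analytic functions. We write $\ph=(\ph_1,\dots,\ph_N)$, $[\ph]$ for the induced map to $\PP^{N-1}$, and $\det\ph$ for the function $\det(\ph_j(x_i))$ on $E^N$. Thus $\rho_N=\det\ph\,\det\psi$. We call $K$ a \emph{projection kernel} if moreover $\ph_i\psi_j$ is integrable with integral $\delta_{ij}$. A projection kernel defines a determinantal process if and only if $\rho_N\geq0$, and this is then the $N$-point process with density $\rho_N/N!$ (see \cite{Bor}).

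We call $V$ and $W$ \emph{proportional} if $W=aV$ on a non-empty open set, for some function $a$. On an interval,
\begin{equation}\label{prop}
V\text{ and }W\text{ are proportional}\iff\partial_1\partial_2\log(\det\psi/\det\ph)\equiv0 .
\end{equation}
Indeed, the condition on the right gives by symmetry $\det\psi=\det\ph\,\prod_ia_i(x_i)$ near a generic point. The functions $\det\ph(\cdot,x_2,\dots,x_N)$ span $V$ when $(x_2,\dots,x_N)$ ranges over any open set, and likewise for $W$. Hence $W=a_1V$. The converse is clear.

In a chart, set $Q_x(v)=\lim_{t\to0}\rho_2(x,x+tv)/t^2$. Our non-degeneracy assumptions express the usual quadratic repulsion:
\begin{itemize}
\item[(A1)] $E$ is an open interval, $\rho_2(x,y)>0$ for $x\ne y$, and $Q_x(1)>0$ for all $x$.
\item[(A2)] For at least one $x\in E$, the form $Q_x$ is positive definite on some two-dimensional tangent plane.
\end{itemize}
For a kernel of rank $N$, we have $\rho_2(x,y)=\langle\ph(x)\wedge\ph(y),\psi(x)\wedge\psi(y)\rangle$. So (A1) implies that $[\ph]$ and $[\psi]$ are everywhere defined injective immersions. Similarly, (A2) implies that the differential of $[\ph]$ has rank at least $2$ at $x$.

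\medskip
For real $g_2,g_3$, let $\sigma$ be the Weierstrass function with these invariants, zero discriminant being allowed. It is entire, odd and real, $\sigma(z)=z+O(z^5)$, and
\[
\wp(z)=-(\log\sigma)''(z)=z^{-2}+\tfrac{g_2}{20}z^2+\tfrac{g_3}{28}z^4+\cdots
\]
The map $(\wp,\wp')$ parametrizes the smooth points of the cubic $Y^2=4X^3-g_2X-g_3$, with $dz=dX/Y$. The zeros of $\sigma$ form a discrete group, which determines $\sigma$. This group has rank $2$, $1$ or $0$ according as the cubic is smooth, nodal or cuspidal. Set
\[
\Theta_N(\sigma)=\sigma^N\Span\big(1,\wp,\wp',\dots,\wp^{(N-2)}\big).
\]
For $N\ge3$, this linear system embeds the projective cubic in $\PP^{N-1}$. By the Frobenius--Stickelberger formula \cite[Chapter XX]{WW}, the determinant of a basis of $\Theta_N(\sigma)$ at $z_1,\dots,z_N$ is a non-zero constant times
\begin{equation}\label{FS}
\sigma(z_1+\dots+z_N)\prod_{i<j}\sigma(z_i-z_j).
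\end{equation}

Finally, $e_k$, $h_k$ and $p_k$ are the elementary, complete and power-sum symmetric polynomials, with $h_k=0$ for $k<0$, and $\Delta=\prod_{i<j}(x_j-x_i)$.

\section{Main results}\label{sec-main}

\begin{theorem}\label{thm-high}
Let $\dim E\ge2$ and let $K$ be an analytic kernel satisfying {\rm(A2)}. An $N$-point determinantal process with kernel $K$ exists iff $K$ has rank $N$ and is of Hermitian type.
\end{theorem}

The whole self-adjoint theory therefore applies to such a process. For example, the number of points in any Borel set is distributed as a sum of independent Bernoulli variables \cite{HKPV}.

Some assumption like (A2) is needed, since an ensemble on $\R$ can be pulled back by a projection $\R^2\to\R$.

\begin{theorem}\label{thm-line}
Let $E$ be an open interval and let $K$ be an analytic projection kernel of rank $N\ge10$ satisfying {\rm(A1)}. A determinantal process with kernel $K$ exists iff one of the following holds:
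\begin{itemize}
\item[(i)] $K$ is of Hermitian type.
\item[(ii)] {\rm(Chebyshev type)} $K$ is conjugate to a real analytic kernel $\sum_j\ph_j(x)\psi_j(y)$ such that $\det\ph\ge0$ and $\det\psi\ge0$ whenever $x_1<\dots<x_N$.
\item[(iii)] {\rm(Elliptic type)} $K$ is conjugate to a real analytic kernel for which
\[
V=a\cdot\Theta_N(\sigma)\circ z,\qquad W=b\cdot\Theta_N(\ts)\circ z .
\]
Here $a,b$ are positive analytic functions, $z$ is an analytic diffeomorphism of $E$ onto an interval $J\ni0$, and $\sigma,\ts$ are Weierstrass functions with real invariants such that $\sigma\ts\ge0$ on $NJ=\{Nt:t\in J\}$.
\end{itemize}
More generally, if an analytic kernel satisfying {\rm(A1)} defines an $N$-point process with $N\ge10$, then it has rank $N$ and satisfies (i), (ii) or (iii).
\end{theorem}

In case (iii), with $z_i=z(x_i)$, the density of the process is proportional to
\begin{equation}\label{density}
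(\sigma\ts)(z_1+\dots+z_N)\ \prod_{i<j}(\sigma\ts)(z_i-z_j)\ \prod_ia(x_i)b(x_i).
\end{equation}
The sign condition says that $\sigma$ and $\ts$ have the same zeros in $NJ$. The example \eqref{example} corresponds to $\sigma(z)=z$ and $\ts(z)=e^{-z^2/6}\sinh z$. The case of a circle reduces to that of an interval by deleting a point.

\begin{remark}
For $N\ge3$ and $\sigma\ne\ts$, a kernel of elliptic type belongs to neither of the other types. It is not of Chebyshev type, because \eqref{FS} changes sign across $\sum z_i=0$. If it were of Hermitian type, $V$ and $W$ would be proportional. By \eqref{prop}, the function $\wp-\tilde\wp$ would then take the same value at $z_1-z_2$ and at $\sum z_i$. It would be constant, hence zero.
\end{remark}

\begin{corollary}\label{cor}
Let $\alpha<0$ and let $K$ be analytic. An $\alpha$-determinantal process with kernel $K$ and exactly $M\ge1$ points exists iff $m=-1/\alpha$ and $N=M/m$ are integers and $K/m$ defines an $N$-point determinantal process. Theorems~\ref{thm-high} and~\ref{thm-line} thus apply to $K/m$, under their respective assumptions.
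\end{corollary}

Indeed, an analytic kernel is locally trace class. By \cite[Theorems 4 and 5, Corollary 6]{Mau}, a non-empty process then exists iff $m$ is an integer and $K/m$ defines a determinantal process. The Laplace functionals show that the first process is the superposition of $m$ independent copies of the second. A sum of independent counts is constant iff each of them is.

\begin{remark}
Theorem~\ref{thm-line} leaves out $3\le N\le9$. The bound $N\ge10$ serves only to bring five points together, in Lemma~\ref{lem-five}. We do not treat non-analytic kernels, or processes with a random or infinite number of points.
\end{remark}

\section{Reduction to real kernels}\label{sec-real}

In this section, $K$ is the kernel of an $N$-point determinantal process.

\begin{lemma}\label{lem-rank}
The kernel $K$ has rank $N$.
\end{lemma}

\begin{proof}
Choose $p\in E^N$ with $\rho_N(p)\ne0$, and form the Schur complement
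\[
K'(x,y)=K(x,y)-K(x,p)K(p,p)^{-1}K(p,y).
\]
From $\rho_{N+1}=0$ we get $K'(x,x)=0$. From $\rho_{N+2}=0$ we then get $K'(x,y)K'(y,x)=0$. As $K'$ is analytic on the connected manifold $E^2$, it vanishes. So $K$ has rank at most $N$, and exactly $N$ since $\rho_N(p)\ne0$.
\end{proof}

Set $T(x,y,w)=K(x,y)K(y,w)K(w,x)$ and $T'(x,y,w)=T(x,w,y)$. Comparing such cyclic products is the usual way to compare matrices with equal principal minors; see Loewy \cite{Loe}.

\begin{lemma}\label{lem-real}
If $K$ is not of Hermitian type, then $T$ is real, and $V$ and $W$ are not proportional.
\end{lemma}

\begin{proof}
Since $\rho_1,\rho_2,\rho_3$ are real, so are $K(x,x)$, $K(x,y)K(y,x)$, $T+T'$ and $TT'$. Hence $(\overline T-T)(\overline T-T')=0$. By analyticity, one of the two factors vanishes identically.

We show that $\overline T=T'$ implies Hermitian type. Fix $x_0$ with $K(x_0,x_0)\neq0$. The function $m(x)=K(x_0,x)/\overline{K(x,x_0)}$ is real, continuous and non-zero on an open set of full measure, and $m(x_0)=1$. The identity $\overline T=T'$ at $(x_0,x,y)$ says that $m(x)K(x,y)$ is Hermitian. This kernel has rank $N$, so its $N\times N$ principal minors all have the same weak sign. As $\rho_N>0$ almost everywhere, $m$ has a constant sign, and $m>0$.

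The conjugate kernel $\sqrt{m(x)}K(x,y)/\sqrt{m(y)}$ is then Hermitian with non-negative principal minors. It can be written $\sum_{j=1}^Nf_j(x)\overline{f_j(y)}$. The Gram matrix of the $f_j$ has trace $\int\rho_1=N$ and determinant $\int\rho_N/N!=1$. By the arithmetic-geometric mean inequality, it is the identity.

Suppose now that $V$ and $W$ are proportional. By analytic continuation, $\psi=aM\ph$ outside a null set of $E$, with $M$ an invertible matrix. Thus
\[
\rho_N=|\rho_N|=|\det M|\,|\det\ph|^2\prod_i|a(x_i)|.
\]
By Fubini's theorem, $|a|^{1/2}V\subset L^2(E,\lambda)$. The process is therefore the one defined by the orthogonal projection onto this space. The unordered pair $\{T,T'\}$ is determined by $\rho_1,\rho_2,\rho_3$, so it is the same for $K$ as for that projection. Hence $\overline T=T'$, and $K$ is of Hermitian type.
\end{proof}

If $T$ is real and $K(x_0,x_0)\ne0$, then
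\begin{equation}\label{realgauge}
\frac{K(x_0,x)K(x,y)}{K(x_0,y)}=\frac{T(x_0,x,y)}{K(x_0,y)K(y,x_0)}\in\R .
\end{equation}
So $K$ is conjugate near $x_0$ to a real analytic kernel. On an interval this holds globally. Indeed, $K(x_0,\cdot)$ is then the product of a real analytic function carrying its zeros and of a non-vanishing analytic function $a$, and $a(x)K(x,y)/a(y)$ is real. For a real kernel, we always take $\ph$ and $\psi$ real.

\section{Zeros of a determinant}\label{sec-zero}

In this section, $V$ and $W$ are spaces of holomorphic functions of dimension $N\geq3$ on a connected open set $\Omega\subset\C$, with bases $\ph$ and $\psi$. We call $V$ \emph{regular} if $[\ph]$ is an everywhere defined injective immersion. ``Generic'' means outside a proper analytic subset.

We identify $r\in\Omega^N$ with the divisor formed by its coordinates. For a divisor $\delta$, let $V(\delta)$ be the space of those $f\in V$ that vanish on $\delta$, with multiplicities. The function
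\[
D_V=\det\ph/\Delta
\]
is holomorphic and symmetric, and $D_V(r)=0$ iff $V(r)\ne0$. If the elements of $V$ vanish at $0$ to the orders $d_1<\dots<d_N$, the lowest homogeneous term of $D_V$ at the origin is a non-zero multiple of $\det(x_i^{d_j})/\Delta$. For the orders $\{0,\dots,N\}\setminus\{N-j\}$, this polynomial is $e_j$.

Lemmas~\ref{lem-gp} and~\ref{lem-irr} are local versions of the general position and monodromy arguments for algebraic curves \cite[Chapter III]{ACGH}. Lemma~\ref{lem-web} is a form of the classical uniqueness of the linearization of an $(n+2)$-web in dimension $n$; see \cite{PP}.

\begin{lemma}\label{lem-gp}
Let $V$ be regular. Let $r_1(f),\dots,r_k(f)$, with $k\le N-1$, be distinct simple zeros of $f$, depending holomorphically on $f$ in a connected open subset of $V$. For generic $f$, the vectors $\ph(r_i)$ are independent, and so are the differentials $dr_i$.
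\end{lemma}

\begin{proof}
The two assertions are equivalent, because $dr_i(h)=-h(r_i)/f'(r_i)$ for $h\in V$. Take a counterexample with $k$ minimal. Injectivity gives $k\ge3$. Locally, $r_1,\dots,r_{k-1}$ are independent variables, $r_k$ is a function of them, and $\ph(r_k)=\sum_{i<k}a_i\ph(r_i)$ with all $a_i\ne0$.

Differentiate in $r_1$ and in $r_2$. Modulo $\ph(r_1),\dots,\ph(r_{k-1})$, both $\ph'(r_1)$ and $\ph'(r_2)$ are multiples of $\ph'(r_k)$. So the $k+1\le N$ vectors $\ph(r_1),\dots,\ph(r_{k-1}),\ph'(r_1),\ph'(r_2)$ are dependent on an open subset of $\Omega^{k-1}$, hence everywhere. Taking divided differences and letting the points merge, we find that $\ph,\ph',\dots,\ph^{(k)}$ are everywhere dependent. The Wronskian of $V$ then vanishes identically, which is impossible.
\end{proof}

If $f$ has distinct zeros $r_1,\dots,r_N$ and $\ph(r_2),\dots,\ph(r_N)$ are independent, then $\det\ph(\cdot,r_2,\dots,r_N)$ is a non-zero multiple of $f$. Hence, for $N$ simple zeros of a generic $f$,
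\begin{equation}\label{gradient}
\partial_1D_V\big(r_1(f),\dots,r_N(f)\big)\ne0 .
\end{equation}

\begin{lemma}\label{lem-web}
Let $V$ be regular. Let $r_0(f),\dots,r_N(f)$ be distinct simple zeros of $f$, depending holomorphically on $f$ in a non-empty open subset of $V$. If
\[
D_W(r_0,r_2,\dots,r_N)=D_W(r_1,r_2,\dots,r_N)=0
\]
on this set, then $V$ and $W$ are proportional.
\end{lemma}

\begin{proof}
We work in affine charts of $\PP(V)$ and $\PP(W)$, of dimension $n=N-1$, and shrink the open set as needed. By Lemma~\ref{lem-gp}, any $n$ of the $n+2$ forms $\omega_i=dr_i$ are independent. In particular $r_2,\dots,r_N$ are coordinates, so we may assume that $\psi(r_2),\dots,\psi(r_N)$ are independent. Let $\tau[f]\in\PP(W)$ be the class of the function that vanishes at these points. By assumption it also vanishes at $r_0$ and $r_1$. The map $\tau$ has discrete fibres, so we may assume that it is biholomorphic.

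Set $B(v)=(d\tau)^{-1}d^2\tau(v,v)$. A level set $r_i=x$ is a piece of the hyperplane $\{f(x)=0\}$, and $\tau$ maps it into the corresponding hyperplane of $\PP(W)$. So $\omega_i(B(v))=0$ whenever $\omega_i(v)=0$. Hence $\omega_i(B(v))=\theta_i(v)\omega_i(v)$ for a linear form $\theta_i$.

Fix $i\ne j$, and let $v$ belong to the basis dual to the other $n$ forms. Since $n-1$ of them vanish on $v$, they vanish on $B(v)$, and $B(v)=cv$. As $\omega_i(v)$ and $\omega_j(v)$ are non-zero, $\theta_i(v)=c=\theta_j(v)$. Thus all the $\theta_i$ are equal, and $B(v)$ is parallel to $v$ for every $v$.

So $\tau$ maps lines to lines. By the local fundamental theorem of projective geometry, it is induced by a linear isomorphism $V\to W$. For $x$ in an open set, this isomorphism preserves vanishing at $x$. It is therefore multiplication by a function.
\end{proof}

\begin{lemma}\label{lem-irr}
If $V$ is regular, the germ of $D_V$ at any of its zeros is irreducible.
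\end{lemma}

\begin{proof}
Let $D_V(r^0)=0$ and set
\[
\mathcal Y=\{([f],r)\in\PP(V)\times\Omega^N:f\in V(r)\}.
\]
Fix $f_0\in V(r^0)\setminus\{0\}$. Let $c_\nu$ be the distinct coordinates of $r^0$, and $\mu_\nu$ the order of $f_0$ at $c_\nu$. For $[f]$ in a small ball $\mathcal B$ around $[f_0]$, the function $f$ has $\mu_\nu$ zeros in a small disc around $c_\nu$. They are simple outside a hypersurface $\mathcal D\subset\mathcal B$, possibly empty.

At a generic point of $\mathcal D$, let $x(f)$ be a multiple zero. Differentiating $f(x(f))=0$ along $\mathcal D$ shows that the tangent hyperplane is $\{h:h(x)=0\}$. By injectivity this determines $x$, so the multiple zero is unique. If it were triple, differentiating $f'(x(f))=0$ would make $\ph'(x)$ parallel to $\ph(x)$, which is excluded. Since $\pi_1(\mathcal B\setminus\mathcal D)$ is generated by loops around generic points of $\mathcal D$, the monodromy group of the zeros is generated by transpositions.

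This group is transitive on the zeros in each disc, because the set of pairs $([f],x)$ with $f(x)=0$ and $x$ in that disc is a connected manifold. It is therefore the product of the symmetric groups $\Sigma_{\mu_\nu}$.

Let $\mathcal Y_{\mathcal B}$ be the neighbourhood of $([f_0],r^0)$ in $\mathcal Y$ defined by the ball and the discs. Its part over $\mathcal B\setminus\mathcal D$ is dense, and we have just shown that it is a connected manifold. So the identity theorem holds on $\mathcal Y_{\mathcal B}$.

Now let $D_V=D_1D_2$ near $r^0$. One factor vanishes on $\mathcal Y_{\mathcal B}$. The fibre $\PP(V(r^0))$ of $\mathcal Y$ over $r^0$ is connected, so the same factor vanishes on a neighbourhood of the whole fibre. As $\mathcal Y\to\Omega^N$ is proper, this factor vanishes on $\{D_V=0\}$ near $r^0$. Thus $D_V$ is a unit times a power of an irreducible germ. The exponent is $1$ by \eqref{gradient}.
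\end{proof}

When $V$ and $W$ are regular, let $\ZZ$ be the set of points where the germs of $D_V$ and $D_W$ have a common non-unit factor. By Lemma~\ref{lem-irr}, $D_W/D_V$ is a unit at such a point. Since being coprime is an open condition,
\begin{equation}\label{clopen}
\ZZ\text{ is open and closed in }\{D_V=0\}.
\end{equation}

\begin{lemma}\label{lem-exact}
Let $V$ and $W$ be regular and not proportional. If $r\in\ZZ$ and $c$ is a coordinate of $r$, then $V(r+c)=0$. In particular $\dim V(r)=1$.
\end{lemma}

\begin{proof}
Say $c=r_1$, and let $f_0\ne0$ vanish on $r+c$. A generic $f$ near $f_0$ has $N+1$ simple zeros $r_0(f),\dots,r_N(f)$ such that $(r_0,r_2,\dots,r_N)$ and $(r_1,r_2,\dots,r_N)$ are both close to $r$. These two points are zeros of $D_V$, hence of $D_W$. This contradicts Lemma~\ref{lem-web}.
\end{proof}

\section{Processes on a manifold ($\dim E\ge2$)}\label{sec-high}

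\begin{proof}[Proof of Theorem~\ref{thm-high}]
An orthogonal projection of rank $N$ defines an $N$-point process, so the condition is sufficient.

Conversely, suppose that the process exists. By Lemma~\ref{lem-rank}, $K$ has rank $N$. By Lemma~\ref{lem-real}, it is enough to assume that $T$ is real and to prove that $V$ and $W$ are proportional.

Condition (A2) is open, so it holds at a point $x_0$ with $K(x_0,x_0)\ne0$. By \eqref{realgauge}, we may take $\ph$ and $\psi$ real near $x_0$. Since $[\ph]$ has rank at least $2$, we have $N\ge3$. Moreover, there are $f_0,f_1,f_2\in V$ such that $f_0$ does not vanish near $x_0$, and $t_1=f_1/f_0$, $t_2=f_2/f_0$ are the first two coordinates of a chart onto a cube centred at $0$.

Choose $N+1$ points of the cube, with distinct first coordinates, whose images under $[\ph]$ and under $[\psi]$ are projective frames. A generic choice will do. Let $x$ be a further point, with a different first coordinate. By polynomial approximation with interpolation, there is a compact arc in the cube which is a polynomial graph over $t_1$, passes through these $N+2$ points, and on which $t_2$ changes sign at least $N+1$ times.

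On this arc, $V$ and $W$ still have dimension $N$. They extend to a complex neighbourhood of the parameter interval, where $V$ is regular because it contains $f_0$ and $t_1f_0$. For a suitable small $\varepsilon$, the function $f_2-\varepsilon f_0$ has $N+1$ simple real zeros on the arc. The same is true of every real $f$ close to it.

For generic such $f$, \eqref{gradient} shows that $\det\ph$ changes sign at any $N$ of these zeros. Since $\det\ph\,\det\psi\ge0$, the function $\det\psi$ vanishes there. This remains true for complex $f$, by analyticity. By Lemma~\ref{lem-web}, there is an invertible matrix $M$ such that $\psi$ is parallel to $M\ph$ along the arc.

The first $N+1$ points determine $M$ up to a scalar, independently of $x$. So $\psi(x)$ is parallel to $M\ph(x)$ for all $x$ in an open set, as required.
\end{proof}

\section{Five points near a flex}\label{sec-flex}

In this section, $U$ and $\tilde U$ are five-dimensional spaces of real analytic germs at $0$. We assume that, for suitable bases,
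\begin{equation}\label{flex}
D_U(0)=0,\qquad\partial_1D_U(0)\ne0,\qquad D_{\tilde U}=e^{\gamma}D_U,\qquad\partial_1\partial_2\gamma\not\equiv0,
\end{equation}
where $\gamma$ is an analytic germ. The orders of vanishing at $0$ are then $0,1,2,3,5$ in both spaces. The common zero set $Z$ is smooth and tangent to $Z_0=\{e_1=0\}$. Assumption \eqref{flex} is preserved by a change of coordinate, and by multiplying either space by a unit.

\begin{proposition}\label{prop-flex}
Under \eqref{flex}, there are a real analytic local coordinate $z$ with $z(0)=0$, units $a,b$, and Weierstrass functions $\sigma,\ts$ with real invariants, such that
\[
U=a\cdot\Theta_5(\sigma)\circ z,\qquad\tilde U=b\cdot\Theta_5(\ts)\circ z.
\]
\end{proposition}

The proof straightens $Z$ one order at a time. The presence of the second space enters through the following constraint.

\begin{lemma}\label{lem-obs}
Assume \eqref{flex}. Suppose that $Z$ has an equation
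\[
\Phi=e_1-R+O(|x|^{d+1})=0,
\]
where $R$ is a symmetric homogeneous polynomial of degree $d\ge2$. Then, for every $s$, the function
\[
F(\alpha,\beta)=R\big(\tfrac s2+\alpha,\ \tfrac s2-\alpha,\ \tfrac s2+\beta,\ \tfrac s2-\beta,\ -2s\big)
\]
satisfies $2F(\alpha,\beta)=F(\alpha,\alpha)+F(\beta,\beta)$.
\end{lemma}

\begin{proof}
Let $r\in Z$ have distinct coordinates, and let $f\in U$ and $\tilde f\in\tilde U$ be non-zero and vanish on $r$. Any four points near $0$ impose independent conditions on both spaces. So $e^{\gamma(x,r\setminus r_i)}$ is a constant multiple of $\tilde f(x)/f(x)$, where $r\setminus r_i$ denotes $r$ with $r_i$ omitted. By continuity,
\begin{equation}\label{star}
\partial_x\gamma(x,r\setminus r_i)\text{ does not depend on }i,\qquad\text{for all }r\in Z .
\end{equation}
This remains true if we subtract from $\gamma$ a function $\sum_i\chi(x_i)$. We may thus assume that each monomial of $\gamma$ involves at least two variables. Let $\gamma_n\ne0$ be the lowest homogeneous term, of degree $n$.

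\medskip
\emph{Step 1: the lowest term.} By \eqref{star}, the polynomial $\Gamma(x;r)=\partial_x\gamma_n(x,r\setminus r_i)$ is independent of $i$ for $r\in Z_0$. It is symmetric in $r$, and it does depend on $r$. Set $k(x,y)=\partial_x\partial_y\gamma_n(x,y,r_3,r_4,r_5)$. Writing $\partial_i$ for $\partial/\partial r_i$, we have
\[
(\partial_1-\partial_2)\Gamma=k(x,r_1)=-k(x,r_2).
\]
So $k$ is odd about $(r_1+r_2)/2$ in its second variable, and by symmetry in its first. Hence
\begin{equation}\label{odd}
x\mapsto(\partial_i-\partial_j)\Gamma(x;r)\text{ is odd about }(r_i+r_j)/2 .
\end{equation}

Write $\Gamma=\sum_lA_l(r)x^l$, and let $l$ be the largest index for which $A_l$ is not constant. By \eqref{odd}, $l$ is odd and
\[
(\partial_i-\partial_j)A_{l-1}=-\tfrac l2(r_i+r_j)(\partial_i-\partial_j)A_l .
\]
Summing cyclically over three indices shows that the points $(r_i,\partial_iA_l)$ are collinear. Thus $(\partial_i-\partial_j)A_l=\nu\,(r_i-r_j)$, with $\nu=\nu(r)$ independent of $i,j$. On $Z_0$ this gives $dA_l=\frac\nu2\,dp_2$ and $dA_{l-1}=-\frac{l\nu}6\,dp_3$. So $d\nu\wedge dp_2=d\nu\wedge dp_3=0$, and $\nu$ is constant. Therefore $A_l=\nu p_2/2$ and $l=n-3$. In particular $n$ is even and $n\geq4$.

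The polynomial $\sum_i(x-r_i)^{n-1}$ also satisfies \eqref{odd}. Subtract from $\Gamma$ the multiple of it that cancels $A_{n-3}$. By the same argument, what remains cannot depend on $r$. We conclude that
\begin{equation}\label{lead}
(\partial_i-\partial_j)\Gamma=\eta(x-r_j)-\eta(x-r_i),\qquad\eta(x)=\kappa x^{n-2},\quad\kappa\ne0 .
\end{equation}

\emph{Step 2: an alternating sum.} Set
\[
G(x;r)=\gamma(x,r\setminus r_5)-\gamma(0,r\setminus r_5),\qquad f_i(x)=\frac{\partial_iG(x;r)}{\partial_i\Phi(r)},\qquad f_{12}=f_1-f_2 .
\]
Let $r\in Z$ and $S=(r_3,r_4,r_5)$. Then $f_{12}$ is a derivative of $G$ along $Z$. By \eqref{star}, we may compute it with $r_2$ omitted instead of $r_5$:
\[
f_{12}(x)=\frac{\partial_y\gamma(x,y,S)-\partial_y\gamma(0,y,S)}{\partial_1\Phi(r)}\bigg|_{y=r_1}.
\]
Define $\iota(x)$ by $(x,\iota(x),S)\in Z$. By \eqref{star} again, $f_{12}(x)=f_{12}(\iota(x))$. With $x'=r_1+r_2-x$, the equation of $Z$ gives
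\[
\iota(x)=x'+R(x,x',S)-R(r)+\text{terms of degree}>d.
\]
By Taylor's formula and \eqref{lead}, up to terms of degree $>d+n-2$ on $Z$,
\begin{equation}\label{taylor}
f_{12}(x)-f_{12}(x')=\big(R(x,x',S)-R(r)\big)\big(\eta(x-r_1)-\eta(x-r_2)\big).
\end{equation}

Put $x=X-r_3$, and take the alternating sum $\Alt$ over the permutations of the indices $1,2,3,4$. The left side of \eqref{taylor} gives zero. Indeed, for $i=1,2$, each of $f_i(X-r_3)$ and $f_i(r_1+r_2+r_3-X)$ is fixed by a transposition of the indices. The terms with $R(r)$ give zero for the same reason. We obtain, for $r\in Z_0$ and all $X$,
\[
\Alt\big[R(X-r_3,\ r_1+r_2+r_3-X,\ r_3,\ r_4,\ r_5)\ \eta(X-r_1-r_3)\big]=0 .
\]

Take $X=s$, $r_5=-2s$ and $r_i=\frac s2+t_i$, with $(t_1,t_2,t_3,t_4)=(\alpha,\beta,-\alpha,-\beta)$. The sum becomes $\Alt[F(t_3,t_4)\eta(t_1+t_3)]$. The function $F$ is symmetric and even in each variable, $\eta$ is even, and $\eta(0)=0$. Collecting the sixteen remaining terms gives
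\[
2\big(\eta(\alpha-\beta)-\eta(\alpha+\beta)\big)\big(F(\alpha,\alpha)+F(\beta,\beta)-2F(\alpha,\beta)\big)=0 .
\]
The first factor is a non-zero polynomial, so the second one vanishes.
\end{proof}

We now count the conditions that this imposes on the polynomials $R$ that can occur. Let $I=\{0,2,3,4,5\}$.

\begin{lemma}\label{lem-count}
Let $d\geq2$. Consider the space of $c\in\R^I$ for which $R=-\sum_{k\in I}(-1)^kc_ke_kh_{d-k}$ satisfies the conclusion of Lemma~\ref{lem-obs}. Its dimension is at most $4$ for $d=4,5$, at most $3$ for $d=6,7$, and at most $2$ for $d\ge8$.
\end{lemma}

\begin{proof}
Define a linear form on polynomials in $u$ of degree at most $5$ by $\Lambda(u^k)=c_k$ for $k\in I$, and $\Lambda(u)=0$. Then $-R$ is the term of degree $d$ of
\[
P=\Lambda\prod_{i=1}^5\frac{1-ux_i}{1-x_i}.
\]
Let $x_1+x_2=x_3+x_4=s$, $x_1x_2=a$, $x_3x_4=b$ and $x_5=-2s$. The conclusion of Lemma~\ref{lem-obs} implies $\partial_a\partial_bR=0$. We use the identities
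\begin{gather*}
\frac{(1-ux_1)(1-ux_2)}{(1-x_1)(1-x_2)}=u^2+\frac{(1-u)(1+u-us)}{1-s+a},\\
(1+2us)(1+u-us)^2=1+2u+(1-s)(1+3s)u^2+2s(1-s)^2u^3 .
\end{gather*}
They give
\[
\partial_a\partial_bP=\frac{H(s)}{(1-s+a)^2(1-s+b)^2},\qquad H(s)=\frac{A+B(1-s)(1+3s)+2Cs(1-s)^2}{1+2s},
\]
where
\begin{equation}\label{ABC}
A=c_0-3c_2+2c_3,\qquad B=c_2-2c_3+c_4,\qquad C=c_3-2c_4+c_5 .
\end{equation}

Set $q=d-4$. For $j+2i=q$, the coefficient of $s^ja^i$ must vanish, that is, $[s^j]\,H(s)(1-s)^{-i-4}=0$. Write this coefficient as a residue and substitute $s=2t/(1+t)$. The condition becomes
\[
[t^j]\ M(t)\,Y(t)\,(1-t^2)^{-i-4}=0,\qquad Y(t)=\frac{(1+t)^{d+1}}{1+5t},
\]
with
\[
M(t)=A(1+t)^3+B(1-t^2)(1+7t)+4Ct(1-t)^2=n_0+n_1t+n_2t^2+n_3t^3 .
\]
Here $n_0,n_1,n_2$ are independent linear forms in $c$, and $n_3=25n_0-5n_1-3n_2$.

By induction on $j$, the conditions say that $MY$ has no term $t^j$ with $j\le q$ and $j\equiv q \pmod 2$. We may divide $Y$ by its even part. This replaces it by
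\[
1+\tanh\big((d+1)\artanh t-\artanh5t\big)=1+qt+o_3t^3+o_5t^5+\cdots,
\]
where
\[
o_3=\frac{-q^3+q-120}3,\qquad o_5=\frac{2q^5-5q^3+600q^2+3q-9360}{15}.
\]

For even $q$, the conditions for $j=0,2,4$, as far as $j\le q$, are
\[
n_0=0,\qquad n_2+qn_1=0,\qquad qn_3+o_3n_1=0 .
\]
The first two are independent. Given them, the third reads $\big(q(q-2)(q-7)+120\big)n_1=0$. The coefficient equals $96$ for $q=4,6$, and is positive for $q\ge8$.

For odd $q$, the conditions for $j=1,3,5$, as far as $j\le q$, are
\[
n_1+qn_0=0,\qquad n_3+qn_2+o_3n_0=0,\qquad o_3n_2+o_5n_0=0 .
\]
Given the first, the second reads $(25+5q+o_3)n_0+(q-3)n_2=0$. For $q=3$ this is $-8n_0=0$, a new condition. For $q\ge5$, the determinant of the last two conditions in $(n_0,n_2)$ is $(25+5q+o_3)o_3-(q-3)o_5$. With $q=9+v$, it equals
\[
-\tfrac1{45}\big(v^6+36v^5+475v^4+3540v^3+23284v^2+99024v+120960\big).
\]
This is $896$ for $q=5$, $128$ for $q=7$, and negative for $q\ge9$.

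So there are at least one, two and three independent conditions in the three cases of the statement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-flex}]
Let $(\theta_k)_{k\in I}$ be the basis of $\Theta_5(\sigma)$ formed by $\sigma^5$ and multiples of the $\sigma^5\wp^{(k-2)}$, normalized by $\theta_k\sim x^{5-k}$. Say that $U$ is \emph{normal to order} $w$ if, for some $\sigma$, it has a basis
\[
u_k=\theta_k\big(1+c_kx^w+O(x^{w+1})\big),\qquad k\in I .
\]
This holds for $w=1$. We show how to pass from $w$ to $w+1$. Set $d=w+1$.

We first compute $Z$. By \eqref{FS}, $\det\theta/\Delta$ is $e_1$ times a unit. On $Z_0$, the matrix $(x_i^{5-k})$ has the null vectors $((-1)^ke_k)_k$ and $(1/\prod_{j\ne i}(x_i-x_j))_i$ on its two sides, and its cofactor matrix is proportional to their tensor product. Recall that $\sum_ix_i^p/\prod_{j\ne i}(x_i-x_j)=h_{p-4}$. So replacing the column $x^{5-k}$ by $x^{5-k+w}$ gives on $Z_0$ the determinant $(-1)^ke_kh_{d-k}\Delta$. Here the columns are ordered by increasing exponent, and the common factor $\Delta$ is read off from $k=0$. Hence $Z$ has an equation as in Lemma~\ref{lem-obs}, with $R$ as in Lemma~\ref{lem-count}. Thus $c$ belongs to the space $\mathcal S_d$ considered in that lemma.

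The following operations preserve \eqref{flex} and normality to order $w$. Each adds to $c$ an arbitrary multiple of the vector indicated.
\begin{itemize}
\item Multiplying $U$ by $1+\varepsilon x^w$: the vector $(1)_{k\in I}$.
\item Replacing $x$ by $x+\varepsilon x^{w+1}$ in both spaces: the vector $(5-k)_{k\in I}$.
\item Replacing $u_k$ by $u_k+\varepsilon u_{k-w}$, when $k-w\in I$: the $k$-th unit vector.
\item Changing $g_2$, when $w=4$: the vector $(0,1,-1,\frac13,0)$, modulo the first one.
\item Changing $g_3$, when $w=6$: the vector $(0,1,-2,2,-1)$, modulo the first one.
\end{itemize}
Lemma~\ref{lem-obs} applies after each operation, so all these vectors lie in $\mathcal S_d$. The first two span the kernel of \eqref{ABC}. Evaluating \eqref{ABC} on the others, we find the dimension of their span:
\[
\begin{array}{l|ccccccc}
w&1&2&3&4&5&6&\ge7\\ \hline
\text{unit vectors }k&3,4,5&2,4,5&3,5&4&5&\text{none}&\text{none}\\
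\text{dimension}&5&5&4&4&3&3&2
\end{array}
\]
By Lemma~\ref{lem-count}, they span $\mathcal S_d$ in every case. We can therefore make $c=0$, and $U$ becomes normal to order $w+1$.

After $w=6$, only the first two operations are used, and their compositions converge formally. So $U=a\cdot\Theta_5(\sigma)\circ z$ for a real formal coordinate $z$ and a formal unit $a$. The series $\wp\circ z$ is a quotient of two elements of $U$, so it converges. Since $\wp^{-1/2}$ is a local coordinate at $0$, $z$ converges, and then so does $a$.

In the same way, $\tilde U=b\cdot\Theta_5(\ts)\circ\tilde z$. The set $Z$ is given both by $\sum z(x_i)=0$ and by $\sum\tilde z(x_i)=0$. Hence $\tilde z$ is a constant multiple of $z$. We absorb the constant by rescaling the invariants of $\ts$.
\end{proof}

\section{Processes on an interval ($\dim E=1$)}\label{sec-line}

In the two lemmas below, $K$ is a real analytic kernel of rank $N\ge10$ satisfying (A1), with $\rho_N\geq0$. We assume that $V$ and $W$ are not proportional, and that $\det\ph$ takes both signs on the chamber $\{x_1<\dots<x_N\}$.

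Every compact subinterval of $E$ has a complex neighbourhood on which $V$ and $W$ are regular, so Section~\ref{sec-zero} applies. We now write $\ZZ$ for the real points of the set defined there.

\begin{lemma}\label{lem-two}
The set $\ZZ$ contains a point with at most two distinct coordinates.
\end{lemma}

The proof adapts the extremal argument used for conjugate points of linear differential equations.

\begin{proof}
The points near which $\det\ph$ takes both signs form a closed set that disconnects the chamber. Both $D_V$ and $D_W$ vanish on it, because their product is non-negative. If they were everywhere coprime, their real common zeros would form an analytic set of dimension at most $N-2$, which cannot contain a disconnecting set. So $\ZZ\ne\emptyset$.

By compactness, there is an interval $[a,b]\subset E$, minimal for inclusion, such that $\ZZ$ meets $[a,b]^N$. Every point of $\ZZ\cap[a,b]^N$ has $a$ as a coordinate. Choose such a point $r$ in which $a$ has the least multiplicity. Suppose that $r$ has a coordinate $c\in(a,b)$.

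Let $f$ span $V(r)$. Choose $h\in V(r-a-c)$ independent of $f$; this space has dimension at least $2$. We take $f$ and $h$ real. By Lemma~\ref{lem-exact}, the orders of $f$ at $a$ and $c$ are exactly their multiplicities in $r$.

Suppose that $h\notin V(r-c)$. Then $f/h$ has a simple zero at $a$. For small real $\varepsilon$, the function $f+\varepsilon h$ vanishes on $r-a-c+a_\varepsilon+c_\varepsilon$, with $a_\varepsilon,c_\varepsilon$ real and close to $a,c$. For one sign of $\varepsilon$ we have $a_\varepsilon>a$. By \eqref{clopen}, this is a point of $\ZZ\cap[a,b]^N$ in which $a$ has a smaller multiplicity, a contradiction.

So $\dim V(r-c)\ge2$. Then $D_V(r-c+c')=0$ for every $c'$, and by \eqref{clopen} we can slide $c$ to $b$ within $\ZZ$. The multiplicity of $a$ is unchanged. Repeating this removes all the coordinates in $(a,b)$.
\end{proof}

\begin{lemma}\label{lem-five}
The set $\ZZ$ contains a point at which $x_1=\dots=x_5$ and $\partial_1D_V\ne0$.
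\end{lemma}

\begin{proof}
Call a divisor $\delta$ dependent if $\dim V(\delta)>N-\deg\delta$. The point given by Lemma~\ref{lem-two} contains a minimal dependent divisor $\delta=k'a+lb$, where we may assume $k'\ge l\ge0$ and $a\neq b$. By regularity $\deg\delta\ge3$, so $k'\ge2$.

The divisors of degree $N$ that contain $\delta$ form a connected family of zeros of $D_V$. By \eqref{clopen}, the divisor $r=ka+lb$ with $k=N-l$ belongs to $\ZZ$. We have $2k\ge k+k'\ge N\ge10$. So $k\ge5$, and $k\ge6$ if $k>k'$.

The space $V(lb)$ has dimension $k$. Its orders of vanishing at $a$ are at most $k$, by Lemma~\ref{lem-exact}. The order $k'-1$ does not occur, since $\delta$ is dependent and $\delta-a$ is not. So the orders are $\{0,\dots,k\}\setminus\{k'-1\}$. Consequently, the lowest term of
\[
D_V(a+x_1,\dots,a+x_k,b,\dots,b)
\]
is a non-zero multiple of $e_j(x_1,\dots,x_k)$, with $j=k-k'+1\le k-1$.

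If $j=1$, the point $r$ has the required property. If $j\ge2$, then $k\ge6$, and
\[
e_j(x,\dots,x,1)=x^{j-1}\Big(\tbinom{k-1}{j}x+\tbinom{k-1}{j-1}\Big)
\]
has a simple negative root. For small $\varepsilon\ne0$, the function
\[
x\mapsto\varepsilon^{-j}D_V(a+\varepsilon x,\dots,a+\varepsilon x,\ a+\varepsilon,\ b,\dots,b)
\]
has a simple real zero near this root. The corresponding point lies in $\ZZ$ by \eqref{clopen}. Its first $k-1\ge5$ coordinates are equal, and $\partial_1D_V\ne0$ there by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-line}]
We first check sufficiency. In cases (i) and (ii), $\rho_N\ge0$ is clear. In case (iii), $\rho_N$ is a constant multiple of \eqref{density}. The function $\sigma\ts$ is even and $J-J\subset NJ\cup(-NJ)$, so \eqref{density} is non-negative. The constant is positive because $\int\rho_N=N!$.

Conversely, let $K$ satisfy (A1) and define an $N$-point process, with $N\ge10$. It has rank $N$ by Lemma~\ref{lem-rank}. Suppose that (i) fails. By Section~\ref{sec-real}, we may assume that $K$ is real, and $V$ and $W$ are not proportional. If $\det\ph$ keeps its sign on the chamber, then $\det\psi$ has the same sign, and (ii) holds after possibly changing the signs of $\ph_1$ and $\psi_1$. Otherwise Lemma~\ref{lem-five} applies, and we prove (iii).

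\medskip
\emph{Step 1: freezing $N-5$ points.} By the implicit function theorem, for $y$ in an open set $O\subset E^{N-5}$ there is $\xi=\xi(y)$ such that $(\xi,\dots,\xi,y)\in\ZZ$ and $\partial_1D_V\ne0$ at this point. We cannot have $\xi(y)=y_j$ on an open set. Otherwise $D_V$ would vanish whenever six coordinates are equal, and the Wronskian of $V$ would be zero. So, after shrinking $O$, the points $\xi,y_1,\dots,y_{N-5}$ are distinct. By \eqref{prop}, we may also assume that $\partial_1\partial_2\log(D_W/D_V)$ is not identically zero on any slice with $y\in O$.

The spaces $V(y)$ and $W(y)$ then satisfy \eqref{flex} at $\xi$. Set $B_V=\partial_1\partial_2\log\det\ph$. By Proposition~\ref{prop-flex} and \eqref{FS}, for $x_1,\dots,x_5$ near $\xi$,
\begin{equation}\label{slice}
B_V(x_1,\dots,x_5,y)=z'(x_1)z'(x_2)\big(\wp(z_1-z_2)-\wp(z_1+\dots+z_5)\big),
\end{equation}
where $z_i=z(x_i)$. The same formula holds for $W$, with $\tilde\wp$ and the same $z$. At this stage $z$, $\wp$ and $\tilde\wp$ may depend on $y$.

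\medskip
\emph{Step 2: releasing them.} Let $\Omega$ be a connected complex neighbourhood of $E$ on which $\ph$ and $\psi$ are holomorphic. The function $\partial_3B_V/\partial_4B_V$ is meromorphic on $\Omega^N$. On each slice it equals $z'(x_3)/z'(x_4)$, so it does not depend on $x_1,x_2,x_5$. It is symmetric in $x_5,\dots,x_N$, hence it depends only on $x_3$ and $x_4$.

It follows that $z'$ is independent of $y$ up to a constant factor, and extends meromorphically to $\Omega$. By symmetry, $\partial_jB_V/z'(x_j)$ is the same for all $j\ge3$.

Fix $y\in O$ whose coordinates are not zeros or poles of $z'$, together with the corresponding $z,\sigma,\ts$. For $i>5$, let $z_i$ be the primitive of $z'(x_i)$ that vanishes at $y_{i-5}$. Locally, $B_V$ depends on $x_3,\dots,x_N$ only through $z_3+\dots+z_N$. So \eqref{slice} holds on a full neighbourhood of $(\xi,\dots,\xi,y)$, with $z_1+\dots+z_N$ in place of $z_1+\dots+z_5$. The same is true for $W$.

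Continue these two identities by moving $x_6,\dots,x_N$ to a neighbourhood of $\xi$, along paths in $\Omega$ that avoid the poles of $z'$. The sum becomes $\sum_iz(x_i)-c$, for a constant $c$. Replace $z$ by $z-c/N$. By \eqref{FS} and \eqref{prop}, we obtain near $\xi$
\begin{equation}\label{final}
V=a\cdot\Theta_N(\sigma)\circ z,\qquad W=b\cdot\Theta_N(\ts)\circ z,
\end{equation}
with $a$ and $b$ meromorphic.

\medskip
\emph{Step 3: extension to $E$.} By \eqref{final} and analytic continuation, $[\ph]$ maps $\Omega$ into the cubic of $\sigma$, embedded in $\PP^{N-1}$, and $z'dx$ is the pull-back of $dX/Y$. This form is regular and non-zero at smooth points. It has a pole on each branch through a singular point. The same holds for $[\psi]$ and the cubic of $\ts$.

Suppose that $z'$ has a pole at a point of $E$. Both $[\ph]$ and $[\psi]$ map this point to a singular point. They are immersions, so these singular points are nodes rather than cusps, and each map is a local isomorphism onto a branch. On a nodal cubic with period group $\omega\mathbb Z$, the function $e^{\pm2\pi iz/\omega}$ is a coordinate on a branch at the node. So the residue of $z'$ is $\pm\omega/2\pi i$. The two cubics therefore have the same period group, and $\sigma=\ts$. By \eqref{final}, $V$ and $W$ are proportional, which is excluded.

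Thus $z'$ has no pole on $E$, and it has no zero because $[\ph]$ is an immersion. The paths in Step 2 can be taken in $E$, so $c$ is real. Hence $z$ is a real analytic diffeomorphism of $E$ onto an interval $J$, and \eqref{final} holds on $E$. We have $0\in J$, since $\sum z_i=0$ at $(\xi,\dots,\xi,y)$. The spaces $V$, $W$, $\Theta_N(\sigma)$ and $\Theta_N(\ts)$ are real, and none of them has a common zero. So $a$ and $b$ can be taken analytic and positive.

Finally, $\rho_N$ is a non-zero constant times \eqref{density}. Taking distinct $z_i$ close to a given point of $J$, we see that $\sigma\ts$ keeps its sign on $NJ$. As $(\sigma\ts)(t)\sim t^2$ at $0$, it is non-negative there. This is (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aga} S. I. Agafonov, Projective invariants of linear 3-webs and Gronwall's conjecture, arXiv:1708.01996.

\bibitem{ACGH} E. Arbarello, M. Cornalba, P. Griffiths, J. Harris, \emph{Geometry of Algebraic Curves I}, Springer, 1985.

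\bibitem{Bor} A. Borodin, Biorthogonal ensembles, \emph{Nuclear Phys. B} 536 (1999), 704--732.

\bibitem{GHJSV} X. Goaoc, A. Hubard, R. de Joannis de Verclos, J.-S. Sereni, J. Volec, Limits of order types, arXiv:1811.02236.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, Determinantal processes and independence, \emph{Probab. Surv.} 3 (2006), 206--229.

\bibitem{Kat} M. Katori, Macdonald denominators for affine root systems, orthogonal theta functions, and elliptic determinantal point processes, arXiv:1804.07994.

\bibitem{Kui} A. B. J. Kuijlaars, Multiple orthogonal polynomial ensembles, \emph{Contemp. Math.} 507 (2010), 155--176.

\bibitem{Loe} R. Loewy, Principal minors and diagonal similarity of matrices, \emph{Linear Algebra Appl.} 78 (1986), 23--64.

\bibitem{Lyt} E. Lytvynov, Determinantal point processes with $J$-Hermitian correlation kernels, \emph{Ann. Probab.} 41 (2013), 2513--2543.

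\bibitem{Mac} O. Macchi, The coincidence approach to stochastic point processes, \emph{Adv. Appl. Probab.} 7 (1975), 83--122.

\bibitem{Mau} F. Maunoury, Necessary and sufficient conditions for the existence of $\alpha$-determinantal processes, arXiv:1510.03975.

\bibitem{PP} J. V. Pereira, L. Pirio, \emph{An Invitation to Web Geometry}, arXiv:1107.0595.

\bibitem{Poi} A. Poinas, On determinantal point processes with nonsymmetric kernels, arXiv:2406.03360.

\bibitem{ST} T. Shirai, Y. Takahashi, Random point fields associated with certain Fredholm determinants I, \emph{J. Funct. Anal.} 205 (2003), 414--463.

\bibitem{Sos} A. Soshnikov, Determinantal random point fields, \emph{Russian Math. Surveys} 55 (2000), 923--975.

\bibitem{Wan} J. S. Wang, On Gronwall conjecture, arXiv:1102.0066.

\bibitem{WW} E. T. Whittaker, G. N. Watson, \emph{A Course of Modern Analysis}, 4th ed., Cambridge University Press, 1927.

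\end{thebibliography}

\end{document}
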